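\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ps}{P_{\mathrm{s}}}
\newcommand{\cbook}{\mathcal{C}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{The Minimum Check Degree For Erasure Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martinian and Yedidia showed that parity checks must have logarithmic
degree to quantize a source with erasures at zero distortion.  We
determine, to leading order, the least maximum degree when the checks
are arbitrary constraints, and find that parity checks are not optimal.
Fix an alphabet size $q$, an erasure probability $e$, and a rate between
the Shannon limit $1-e$ and $1$.  With block length $n$ and $h=o(n)$
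state variables, the least degree is $(1+o(1))\log_\beta(n/(h+1))$.  Here
$\beta=1/(1-e)$ for parity checks, $\beta=q^e/(1-e)$ for at most $n$
arbitrary checks, and $\beta=1+qe/(1-e)$ for any number of arbitrary
checks.  We also find the whole trade-off between the last two cases.
The optimal nonlinear codes can be encoded and decoded in linear time.
If instead $q\ge n^4$, the logarithmic barrier disappears for nonlinear
codes: any fixed degree $d\ge2$ reaches the Shannon limit with success
probability tending to $1-(1-e)^d$, and without state variables this
probability is optimal.
\end{abstract}

\section{Introduction}

In erasure quantization one must find a codeword that agrees with the
source wherever the source is not erased.  Martinian and Yedidia
\cite{MY} used this problem to separate two kinds of sparse graphs.  Duals
of low density parity check (LDPC) codes, whose graphs contain $\Theta(n)$
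hidden message variables, approach the minimum rate.  LDPC codes
themselves fail unless the check degree is $\Omega(\log n)$.  The reason
is that a check of degree $d$ sees no erasure with probability $(1-e)^d$,
and the encoder then has no control over it.  Since this reason does not
mention linearity, one might expect $\log n/\log\frac1{1-e}$ to be the
right degree for every kind of check.

We show that it is not, and we find the right degree.
Table~\ref{tab:gain} indicates the size of the gain.  For binary codes,
nonlinear checks save a factor that approaches $2$ as $e\to0$.  For byte
alphabets with $e=1/2$ they save a factor of about $8$.  We prove matching
lower bounds for every fixed alphabet.  These bounds allow any $h=o(n)$
hidden variables, so they cover the range between the two kinds of graphs
in \cite{MY}.

\begin{table}[htb]
\caption{Limit of the least check degree divided by $\log_2 n$, with no
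state variables.\label{tab:gain}}
\begin{center}
\begin{tabular}{cc|ccc}
$q$ & $e$ & parity checks & $n$ arbitrary checks & unlimited checks\\ \hline
2 & 0.1 & 6.58 & 3.97 & 3.45\\
2 & 0.5 & 1 & 0.667 & 0.631\\
256 & 0.5 & 1 & 0.200 & 0.125
\end{tabular}
\end{center}
\end{table}

For linear codes, logarithmic degree is known to be the right order.  This
follows by dualizing the sparse generator matrices of \cite{Kak}; see
\cite{MaYa} for Hamming distortion.  Linearly many state variables give
bounded complexity in several related problems \cite{PSU,WM}.  Nonlinear
nodes have been used for compression in generator form \cite{CMZ,GV}, again
with linearly many hidden variables.  We know of no earlier code that beats
the degree needed by parity checks.  The closest precedents for our lower
bound are results on random restrictions of Boolean formulas
\cite{SBI,Raz,LWZ,Ros}, which we discuss in Section~\ref{sec:converse}.

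Section~\ref{sec:model} sets up the problem.  Section~\ref{sec:codes} treats
parity checks as a benchmark, constructs better nonlinear codes, and shows
that these are optimal.  Section~\ref{sec:conclusion} concludes.  All proofs
are in Appendix~\ref{app:proofs}.

\section{Quantization Model}
\label{sec:model}

Let $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$.  The letter $e$ always denotes a
fixed erasure probability in $(0,1)$, and $p=1-e$.  The source
$z\in(\Sigma\cup\{*\})^n$ has independent symbols, each equal to $*$ with
probability $e$ and to any given letter with probability $p/q$.  A
\emph{completion} of $z$ is a word in $\Sigma^n$ that agrees with $z$ in all
unerased positions.  A code $\cbook\subseteq\Sigma^n$ has rate
$\frac1n\log_q|\cbook|$.  Its \emph{success probability} $\Ps$ is the
probability that $z$ has a completion in $\cbook$.  The Shannon limit on the
rate is $p$.  For $q=2$ this is the binary erasure quantization problem
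of~\cite{MY}.

\subsection{Graphs With Arbitrary Checks}

A \emph{graph} has $n$ code symbols $y\in\Sigma^n$, a vector of $h$ state
variables $u\in\Sigma^h$, and $m$ checks.  A \emph{check} is a set of
variables together with an arbitrary list of values allowed on that set.
The \emph{degree} of the graph is the largest number of variables in one
check.  Its code consists of all $y$ for which some $u$ satisfies every
check.  The graph is \emph{linear} if $\Sigma$ is identified with $\F_q$ and
each check is a homogeneous linear equation.

Except in Theorem~\ref{thm:large}, asymptotic statements take $q$ fixed,
$n\to\infty$, and $h=o(n)$.  The natural scale for the degree is
\[
L=\ln\frac{n}{h+1},
\]
which tends to infinity and equals $\ln n$ when there are no states.  We
allow up to $n\exp(bL)$ checks, for a fixed $b\in[0,\infty]$.  Thus $b=0$
allows $n$ checks and $b=\infty$ imposes no limit.

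Let $\mathcal H$ be the binary entropy in nats, and define
\begin{align*}
I(\theta)&=\theta\ln\frac\theta e+(1-\theta)\ln\frac{1-\theta}{p},\\
G(\theta)&=\theta\ln q+\ln\frac1p-I(\theta)
          =\mathcal H(\theta)+\theta\ln\frac{qe}{p}.
\end{align*}
The function $G$ is concave and increases strictly up to its maximum at
$\theta^*=qe/(p+qe)>e$.  Our results are expressed through
\begin{equation}
\Gamma(b)=\max\{G(\theta):\ e\le\theta\le\theta^*,\ I(\theta)\le b\,G(\theta)\}.
\end{equation}
In particular,
\[
\Gamma(0)=\ln\frac{q^e}{p},\qquad \Gamma(\infty)=\ln\Big(1+\frac{qe}{p}\Big),
\]
and both exceed $\ln(1/p)$.

\section{Checks For Erasure Quantization}
\label{sec:codes}

\subsection{Parity Checks Set The Benchmark}

The calculation in \cite{MY} suggests the constant $1/\ln(1/p)$ for linear
graphs, but treats different checks as independent.  The next theorem
confirms this constant however the checks overlap, and allows states.  It
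serves for comparison, and its proof uses standard methods
\cite{Jan,Cal}.

\begin{thrm}
\label{thm:linear}
Let $q$ be a prime power.
\begin{enumerate}
\item[(a)] A linear graph with $h$ states, degree at most $d$, and rate at
most $R$ has
\begin{equation}
\label{eq:linear}
\Ps\le q^h\exp\Big(-\frac{(1-R)\,n\,p^d}{2d}\Big).
\end{equation}
\item[(b)] For every $\eta>0$, $h=o(n)$, and all large $n$, there are linear
graphs with at most $h$ states, at most $n$ checks, rate at most $p+\eta$,
and degree at most $(1+\eta)L/\ln(1/p)$, for which $\Ps\to1$.
\end{enumerate}
\end{thrm}

\subsection{Large Alphabets Remove The Barrier}

For $h=0$ the bound \eqref{eq:linear} does not depend on $q$, so a larger
field does not help.  It does help nonlinear checks.  In a large alphabet we
can reserve some letters that the source is unlikely to use.  The encoder
writes these into the erased positions to form a linked list, and a check of
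degree two verifies each link.  Such a check is harmless when it sees no
erasure, because it then sees no reserved letter.

\begin{thrm}
\label{thm:large}
Fix $d\ge2$, let $q=q(n)\ge n^4$, and allow no states.  There are graphs with
$O(n^2)$ checks, degree $d$, and rate at most $p+o(1)$ for which
$\Ps\to1-p^d$.  For fixed $R<1$, all graphs of degree at most $d$ and rate at
most $R$ have $\Ps\le1-p^d+o(1)$.
\end{thrm}

\subsection{Relay Codes}
\label{sec:relay}

A fixed alphabet has no rare letters, so we use rare patterns.  We need a
pattern that the encoder can usually create, that the source almost never
forces, and whose presence can be demanded by checks of small degree.  The
construction uses a parameter $\theta\in[e,\theta^*]$, a small constant
$\delta$, large constants $\ell,g,a,A$, and a length $w=\Theta(L)$.  Their
values are given in the appendix.

\subsubsection{Switches}

A \emph{word} is a string of $\ell$ positions.  We begin with a code on words.

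\begin{lemma}
\label{lem:words}
Let $\theta\in[e,1)$, $0<\delta\le e/2$, and $M=\lfloor\exp(\ell I(\theta))\rfloor$.
For all large $\ell$ there is a set $B\subseteq\Sigma^\ell$ with
$|B|\le q^{(1-\theta+\delta)\ell}$ such that, among $M$ independent source
words,
\begin{enumerate}
\item[(i)] with probability at least $1-\delta$, some word has a completion
in $B$;
\item[(ii)] with probability at most $\exp(-\ell(G(\theta)-\delta\ln q))$, some
word has all its completions in $B$.
\end{enumerate}
\end{lemma}

Let $B$ and $M$ be given by the lemma for $\theta$.  Let $B_0$ be the set it
gives for $\theta=e$, where only one word is involved.

A \emph{cell} consists of $M$ words and is \emph{on} if one of them lies in
$B$.  A \emph{row} consists of $w$ cells and is \emph{full} if at least
$(1-2\delta)w$ of them are on.  A \emph{switch} consists of $g$ rows, hence
$T=gw$ cells, and is \emph{live} if all its rows are full.

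A switch can be required to be live one row at a time.  On the other hand, a
check can recognize a live switch by reading just one word per cell.  A
\emph{selection} picks one word from each of the $T$ cells, and it
\emph{fires} if in every row at least $(1-2\delta)w$ of the picked words lie
in $B$.  A switch is live exactly when one of its $M^T$ selections fires.

\subsubsection{Chains}

Compression takes place in \emph{blocks}.  A block consists of $w$ words and
is \emph{full} if at least $(1-2\delta)w$ of them lie in $B_0$.  A
\emph{relay} is a switch together with $w$ further positions, its
\emph{header}.  A \emph{group} consists of $a$ relays and $A$ blocks, and a
\emph{chain} is a sequence of groups.  Distinct relays and blocks use
disjoint positions.

The value of a header is its number of zeros modulo $a\binom Aa$.  We read
this value as naming one relay of the next group and exempting $a$ blocks of
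the header's own group.  A chain obeys three rules.
\begin{enumerate}
\item[(R1)] Every row of the first switch of the first group is full.
\item[(R2)] If a switch is live, then every row of the switch named by its
header is full.  This rule is omitted in the last group.
\item[(R3)] If a switch is live, then every block of its group that its
header does not exempt is full.
\end{enumerate}
Rule (R1) takes $g$ checks.  For (R2) and (R3), the \emph{targets} of a relay
are the rows of the next group and the blocks of its own group.  We use one
check for each relay, selection, and target.  It reads the selected words,
the header, and the target.  It is violated exactly when the selection fires,
the header demands that the target be full, and the target is not full.  Its
degree is only slightly more than $T\ell$.

By induction, in any assignment obeying the rules every group contains a
live switch.  Hence all but $a$ blocks of every group are full, and this
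bounds the rate.

\subsubsection{Quantizing With A Chain}

Given the source, call a switch \emph{stuck} if it is live in every
completion.  Call a relay \emph{usable} if its switch is live in some
completion and its header has at least $ew/2$ erasures.  For large $w$ such
a header can be given any value.  Call a group \emph{regular} if it has no
stuck switch, has a usable relay, and has at most $a$ blocks that cannot be
made full.  The algorithm in Table~\ref{tab:alg} keeps exactly one switch
live in each group.

\begin{table}[htb]
\caption{Quantizing the part of the source that lies in one chain.\label{tab:alg}}
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}\small
\textsc{Relay-Quantize}$(z)$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item If some group is not regular, or the first relay of the first group is
not usable, return FAIL.
\item Choose a usable relay in every group, taking the first relay in the
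first group.
\item In each chosen switch, turn on every cell that can be on.  In each
other switch, turn off every cell that can be off.
\item In each block, complete to $B_0$ every word that has such a completion.
\item Set each chosen header to name the next chosen relay, if any, and to
exempt every block of its group that is not full.
\item Fill the remaining erasures arbitrarily and return the result.
\end{enumerate}
\end{minipage}}
\end{center}
\end{table}

Unusable relays and bad blocks are bypassed, so the main risk is a stuck
switch.  Take $\theta=e$ and $d\approx T\ell$.  For a switch to be stuck,
nearly all of its words must be free of erasures and must also happen to lie
in $B$.  The probability is about $p^dq^{-ed}$, against about $p^d$ for the
failure of a parity check.  A larger $\theta$ makes $B$ rarer still, at the
price of more selections and therefore more checks.  When states are
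available, we use many chains and let the states disable the few that fail.

\begin{thrm}
\label{thm:relay}
For every $b\in[0,\infty]$, $\eta>0$, $h=o(n)$, and all large $n$, there are
graphs with at most $h$ states, at most $n\exp(bL)$ checks, rate at most
$p+\eta$, and degree at most $(1+\eta)L/\Gamma(b)$, for which $\Ps\to1$.
This rate and vanishing failure probability are attained by an encoder and a
decoder that take $O(n)$ operations.  If $b=0$, each code symbol lies in a
bounded number of checks.
\end{thrm}

\subsection{No Checks Do Better}
\label{sec:converse}

A converse cannot rely on counting checks, since they may be numerous, weak,
and heavily overlapping.  We show instead that a source with one valid
completion is very likely to have many.  A code of rate below $1$ is too
small for that to happen often.

For an integer $0\le J\le d$ put
\[
K=\sum_{j=0}^{J}\binom dj\Big(\frac{qe}{p}\Big)^j .
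\]
A check is \emph{light} for $z$ if at most $J$ of its code symbols are
erased.  Let $W(z)$ be the number of checks that are not light.

\begin{lemma}
\label{lem:many}
Consider a graph with no states and degree at most $d$.  Let $f(z)$ be the
fraction of the completions of $z$ that satisfy all checks.  For every $t\ge0$,
\[
\Pr\big[\,0<f(z)<q^{-d(t+W(z))}\,\big]\le\exp\Big(-\frac{t}{K+d+1}\Big).
\]
\end{lemma}

In circuit complexity the source would be called a mild random restriction.
Segerlind, Buss and Impagliazzo \cite{SBI} and Razborov \cite{Raz} proved
switching lemmas with tail bounds for such restrictions, without identifying
the sharp dependence on $d$.  Lovett, Wu and Zhang \cite{LWZ} bounded the
expected number of useful terms by $(4/p)^d$, and Rossman's first-moment
bounds \cite{Ros} have the base $(1+e)/(1-e)$.  For $q=2$, $h=0$ and
$b=\infty$, our lower bound on the degree could be deduced from a
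first-moment bound of that kind.  We borrow from \cite{LWZ} the idea of
overwriting the source with a forbidden pattern.  The lemma adds the
dependence on $J$, which accounts for the number of checks, and an
exponential tail at the sharp scale, which accounts for states.

\begin{thrm}
\label{thm:converse}
Consider any graph with $h$ states, $m$ checks, degree at most $d$, and rate
at most $R<1$.  With $t=(1-R)n/(4d)$ and any $0\le J\le d$,
\begin{equation}
\label{eq:converse}
\Ps\le q^h\exp\Big(-\frac t{K+d+1}\Big)+q^{-(1-R)n/2}
+\frac mt\Pr[\Bin(d,e)>J].
\end{equation}
\end{thrm}

For $J=d$ the last term vanishes.  So over a fixed alphabet, graphs of
bounded degree with rate at most $R$ and $\Ps$ bounded away from zero need
$\Omega(n)$ states, whatever their checks are.  Combining the theorems gives
our main result.

\begin{corol}
\label{cor:main}
Fix $q\ge2$, $b\in[0,\infty]$, $R\in(p,1)$, and $\varepsilon\in(0,1)$, and let
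$h=o(n)$.  Among graphs with at most $h$ states, at most $n\exp(bL)$ checks,
rate at most $R$, and $\Ps\ge\varepsilon$, the least degree is
\[
(1+o(1))\,\frac{L}{\Gamma(b)} .
\]
Among linear graphs, with $q$ a prime power, it is $(1+o(1))L/\ln(1/p)$.
\end{corol}

At this level of precision, one tolerated error is worth one state variable.

\begin{corol}
\label{cor:dist}
Let $k=o(n)$, and count quantization as successful when some codeword
disagrees with the source in at most $k$ unerased positions.  Then
Corollary~\ref{cor:main} holds with $L=\ln(n/(h+k+1))$.
\end{corol}

\section{Concluding Remarks}
\label{sec:conclusion}

Over a fixed alphabet, the logarithmic barrier of \cite{MY} holds for all
checks, but its constant depends on whether the checks are linear and on how
many there are.  Nonlinear checks gain because they can be made conditional
on a pattern that the encoder is able to create and the source is unlikely to
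force.  Our results are asymptotic, and the constants in the relay codes are
large.  We have not determined the lower order terms in the degree, or how
they depend on the gap to the Shannon limit.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(a)]
Let $H$ be the part of the check matrix that acts on the code symbols.  For
each state vector, the words satisfying the checks form either the empty set
or a coset of $\ker H$.  Since $\ker H\subseteq\cbook$, the matrix $H$ has
$r\ge(1-R)n$ independent rows.  Let $V_1,\dots,V_r$ be their supports.

Let $S$ be the set of unerased positions, and let $X(S)$ be the dimension of
the part of the row space of $H$ supported in $S$.  The projection of
$\ker H$ on $S$ has dimension $|S|-X(S)$.  So a given coset contains a
completion with probability $\phi(\ln q)$, where
$\phi(x)=\Ex\exp(-xX(S))$.  We have $X(S)\ge\#\{i:V_i\subseteq S\}$ and
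$X(S\cup V_i)\le X(S)+d$.  Therefore, for $x\ge0$,
\[
-\phi'(x)\ge\sum_{i=1}^r p^{|V_i|}\,\Ex\exp(-xX(S\cup V_i))
\ge r\,p^d\exp(-xd)\,\phi(x).
\]
Integrating gives $-\ln\phi(\ln q)\ge rp^d(1-q^{-d})/d\ge rp^d/(2d)$.  A
union bound over the $q^h$ state vectors finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(b)]
Take $\delta>0$ small, and set $\rho=p+\delta+2\sqrt\delta<1$,
$N=\lceil(e-\delta)n\rceil$, and $r=\lfloor(e-2\delta)n\rfloor$.  Let $d$ be the
least even integer that is at least $(1+\delta)L/\ln(1/\rho)$.  A
\emph{step} is a vector with a uniform nonzero entry in one uniform position.
Form each of $r$ rows as a sum of $d$ independent steps on the code symbols
and, if $h\ge1$, two independent steps on the states.

Fix a set $Y$ of $N$ code positions.  We claim that the expected number of
nontrivial combinations of rows vanishing on $Y$ and on the states is $o(1)$.
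A combination with $k$ nonzero coefficients is distributed as a sum of $kd$
code steps and, if $h\ge1$, $2k$ state steps.  There are at most $(3qn/k)^k$
such combinations.

Let $\pi(s)$ be the probability that a sum of $s$ code steps vanishes on $Y$.
If $j$ steps land in $Y$ and cancel, at least $j/2$ of them land on a position
visited earlier.  So for $s\le\delta n$,
\begin{equation}
\label{eq:short}
\pi(s)\le\sum_j\binom sj\Big(1-\frac Nn\Big)^{s-j}2^j\Big(\frac sn\Big)^{j/2}
\le\rho^s .
\end{equation}
Likewise the state part vanishes with probability at most $(16k/(h+1))^k$, a
bound that is trivially true for $h=0$.  Fourier inversion gives
\begin{equation}
\label{eq:fourier}
\pi(s)=q^{-N}\sum_{\chi\in\F_q^Y}
\Big(1-\frac{q\,|\chi|}{(q-1)n}\Big)^s,
\end{equation}
where $|\chi|$ is the Hamming weight.  In particular $\pi$ is nonincreasing
on even integers.

By \eqref{eq:short}, the range $k\le\delta n/d$ contributes at most
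$\sum_{k\ge1}(48q\exp(L)\rho^d)^k=o(1)$.  For $k>\delta n/d$, monotonicity
gives $\pi(kd)\le\rho^{\delta n/2}$.  For a small enough constant $\delta'>0$,
at most $\rho^{-\delta n/4}$ combinations have $k\le\delta'n$, so the range
$\delta n/d<k\le\delta' n$ also contributes $o(1)$.  Finally, since
$|\chi|\le N\le en$, the base of the power in \eqref{eq:fourier} has absolute
value at most $1-p|\chi|/n$.  Hence for $k>\delta'n$,
\[
\pi(kd)\le q^{-N}\big(1+q\exp(-p\delta'd)\big)^N=q^{-N+o(n)} .
\]
There are $q^r$ combinations in all, and the claim follows.

With probability $1-o(1)$ the source has at least $N$ erasures.  By
averaging, there is a fixed matrix whose rows, restricted to the erased
positions and the states, are independent with probability $1-o(1)$.  In that
event all checks can be satisfied.  This matrix has rank $r$, so the rate is
at most $(n+h-r)/n=p+2\delta+o(1)$.  The degree is at most $d+2$.  It remains
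to take $\delta$ small in terms of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Reserve $n^2$ letters $\langle i,k\rangle$ with $1\le i,k\le n$, and let
$k_0=\lceil en-n^{2/3}\rceil$.  One check requires that one of
$y_1,\dots,y_d$ has the form $\langle\cdot,k_0\rangle$.  The others require
that whenever $y_j=\langle i,k\rangle$ with $k\ge2$, we have $i>j$ and $y_i$
has the form $\langle\cdot,k-1\rangle$.  This takes one check of degree at
most two for each pair $(j,i)$.

Every codeword contains a list running through $k_0$ increasing positions.
The set of these positions and the last pointer determine all letters of the
list.  So $|\cbook|\le2^nn\,q^{n-k_0}$, and the rate is at most $p+o(1)$.  With
probability $1-p^d-o(1)$, the source contains no reserved letter, has at
least $k_0$ erasures, and has an erasure among its first $d$ positions.  We
then write a list on the first $k_0$ erasures and fill the others with
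unreserved letters.

For the upper bound, generate $z$ by erasing symbols of a uniform word $x$.
With probability at least $1-q^{-(1-R)n}$, the word $x$ violates a check.
Given $x$, the first such check has no erased variable with probability at
least $p^d$, and then quantization fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
Form $B$ from $\lfloor q^{(1-\theta+\delta)\ell}\rfloor$ independent uniform
samples from the words whose symbols sum to $0$ modulo $q$.  A source word
with $j\ge(\theta-\delta/2)\ell$ erasures is completed by a given sample with
probability $q^{j-\ell}\ge q^{-(1-\theta+\delta/2)\ell}$.  It therefore has a
completion in $B$ with probability $1-o(1)$ as $\ell\to\infty$, uniformly in
the word.  So for some fixed $B$, a random source word has a completion in
$B$ with probability
\[
\sigma\ge(1-o(1))\Pr[\Bin(\ell,e)\ge(\theta-\delta/2)\ell].
\]
If $\theta=e$, then $M=1$ and $\sigma\to1$.  If $\theta>e$, the binomial tail
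has exponent $I(\max\{e,\theta-\delta/2\})<I(\theta)$, so $M\sigma\to\infty$.
In both cases $(1-\sigma)^M\to0$, which proves (i).

A word with an erasure has a completion with nonzero sum.  So the
probability in (ii) is at most
$Mp^\ell|B|q^{-\ell}\le\exp(-\ell(G(\theta)-\delta\ln q))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relay}]
\emph{Parameters.}  If $b=0$, let $\theta=e$.  If $b>0$, choose
$\theta\in[e,\theta^*]$ with $G(\theta)>\Gamma(b)/(1+\eta)$ and
$I(\theta)<bG(\theta)$.  This is possible because, for finite $b>0$, the
function $I-bG$ is convex and is negative at $e$.  Put
\[
G_\delta=(1-2\delta)(G(\theta)-\delta\ln q)-\delta .
\]
Fix $0<\delta\le\min\{e/2,\eta/8,1/8\}$ so small that $G_\delta>0$ and
\begin{equation}
\label{eq:delta}
\frac{(1+2\delta)(1+\delta)}{G_\delta}<\frac{1+\eta}{\Gamma(b)},
\qquad\text{and, if $b>0$,}\quad
\frac{(1+\delta)I(\theta)}{G_\delta}<b .
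\end{equation}
Fix $\ell\ge1/\delta$ large enough for Lemma~\ref{lem:words} at both $\theta$
and $e$, and set
\[
g=\Big\lceil\frac M\delta\Big\rceil,\quad
a=\Big\lceil\frac{g\ell G_\delta}{\delta^2}\Big\rceil,\quad
A=\Big\lceil\frac{a(gM+2)}{\delta}\Big\rceil,\quad
w=\Big\lceil\frac{(1+\delta)L}{g\ell G_\delta}\Big\rceil .
\]
Only $w$ depends on $n$.  We have $T\ell=(1+\delta)L/G_\delta+O(1)$, and a
group has $\Theta(L)$ positions.

\emph{Use of states.}  A binary adder tree tests whether at most $\delta c$ of
$c$ bits equal $1$ using $O(c)$ gates of fan-in two.  Give each bit and each
gate a state variable.  The test is then enforced by $O(c)$ checks of degree
at most three, with at most $c_0c$ states for an absolute integer constant
$c_0$.  Let $c=\max\{1,\lfloor h/c_0\rfloor\}$, so that
$\exp(L)\le n/c\le2c_0\exp(L)$.  Pack $c$ chains with equally many groups, as
many as possible, into the $n$ positions.  The $O(cL)=o(n)$ remaining
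positions are unconstrained.

If $c=1$ we use no states.  If $c>1$, each chain gets a binary state variable,
its \emph{flag}.  Every check of the chain also reads the flag and is
satisfied whenever the flag is $1$.  The adder tree allows at most $\delta c$
flags to equal $1$.

\emph{Degree and number of checks.}  A row, a block, and a header each have
at most $wM\ell\le\delta T\ell$ positions.  So the degree is at most
$(1+2\delta)T\ell+1$, which by \eqref{eq:delta} is at most
$(1+\eta)L/\Gamma(b)$ for large $n$.  There are $O(n/L)$ groups, each with at
most $a(ag+A)M^T$ checks, and there are $O(c)$ other checks.  For large $n$
the total is at most
\[
nM^T\le n\exp(T\ell I(\theta))\le n\exp(bL),
\]
by \eqref{eq:delta} if $b>0$ and by $I(e)=0$ if $b=0$.  In the latter case
$M=1$, so each code symbol lies in $O(1)$ checks.

\emph{Rate.}  Take any codeword, with states that satisfy the checks.  In
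every chain not disabled by its flag, (R1) and (R2) put a live switch in each
group.  By (R3), each such group has at least $A-a$ full blocks.  Its relays
and any $a$ of its blocks occupy at most $a(gM+2)w\ell\le\delta Aw\ell$
positions.  So the block words that lie in $B_0$ cover at least a fraction
\[
(1-\delta)^2(1-2\delta)-o(1)\ge1-5\delta
\]
of all $n$ positions.  To describe the codeword, spend one symbol per block
word to say whether it lies in $B_0$, spend $\lceil(p+\delta)\ell\rceil$ symbols
on the index of each one that does, and copy all other symbols.  The length
is at most $(2/\ell+p+\delta+5\delta)n\le(p+\eta)n$.  This description can be
computed and inverted in $O(n)$ operations using tables of constant size.

\emph{Success probability.}  A stuck switch has at least $(1-2\delta)T$ cells
that are on in every completion.  Cells are independent, so
Lemma~\ref{lem:words}(ii) and $\ell\ge1/\delta$ give
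\[
\Pr[\text{stuck}]\le2^T\exp\big(-(1-2\delta)T\ell(G(\theta)-\delta\ln q)\big)
\le\exp(-T\ell G_\delta)\le\exp(-(1+\delta)L).
\]
Let $\xi=\exp(-2\delta^2w)$.  By Lemma~\ref{lem:words}(i) and Hoeffding's
inequality, a given row or block can be made full except with probability at
most $\xi$.  Since $\delta\le e/2$, a header has fewer than $ew/2$ erasures
with probability at most $\xi$.  The choice of $a$ gives
$\xi^a\le\exp(-2L)$.  Thus a group fails to be regular with probability at
most
\[
a\exp(-(1+\delta)L)+(g+1)^a\xi^a+2^A\xi^a=O(\exp(-(1+\delta)L)).
\]
A chain has $O(\exp(L))$ groups, and its first relay is unusable with
probability at most $(g+1)\xi$.  So \textsc{Relay-Quantize} fails on a given
chain with probability $o(1)$.

When the algorithm does not fail, step 3 makes exactly the chosen switches
live, since they are usable and no switch is stuck.  Steps 2--5 then ensure
(R1)--(R3).  If $c>1$, we set to $1$ the flags of the chains that fail and
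complete those chains arbitrarily.  By Markov's inequality, there are more
than $\delta c$ of them with probability $o(1)$.  All these steps take $O(n)$
operations in total.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
List all forbidden patterns of all checks as $(V_i,\alpha_i)$, $1\le i\le N$.
Here $V_i$ is the variable set of a check and $\alpha_i\in\Sigma^{V_i}$ is a
value that the check forbids.  Call $i$ light if its check is light.

Given a completion $y$ of $z$ and a set $Q\subseteq\{1,\dots,k\}$, let $U_0$ be
the set of unerased positions of $z$, and let
\[
U_i=U_0\cup\bigcup_{j\in Q,\ j\le i}V_j .
\]
We call $(y,Q)$ a \emph{$k$-run} for $z$ if, for every $i\le k$, the word $y$
differs from $\alpha_i$ somewhere in $V_i\cap U_i$.  In other words, the
symbols revealed by time $i$ exclude pattern $i$.  An index $i\le k$
\emph{scores} if it is light for $z$ and $y$ agrees with $\alpha_i$ on
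$V_i\cap U_{i-1}$.  A scoring index must lie in $Q$, but $Q$ may also contain
other indices.

Let $D_k(z)$ be the largest number of scoring indices in a $k$-run for $z$,
or $-\infty$ if there is no $k$-run.  Thus $D_0=0$.  Removing $k$ from $Q$
turns a $k$-run into a $(k-1)$-run, so $D_k\le D_{k-1}+1$.  Put
$x=1/(K+d+1)$ and $\lambda=\exp(x)$, with $\lambda^{-\infty}=0$.  We claim that
\begin{equation}
\label{eq:potential}
\Ex\,\lambda^{D_k(z)}\le\Ex\,\lambda^{D_{k-1}(z)}\qquad(1\le k\le N).
\end{equation}

Let $Z^+$ be the set of sources with $D_k>D_{k-1}$.  Let $Z^-$ be the set of
sources that are unerased and equal to $\alpha_k$ on $V_k$.  On $Z^-$ we have
$D_k=-\infty$.  We show that the loss on $Z^-$ pays for the gain on $Z^+$.

Take $z\in Z^+$ and an optimal $k$-run $(y,Q)$.  The index $k$ scores, and
exactly $D_{k-1}(z)$ earlier indices score.  Obtain $z'$ and $y'$ from $z$ and
$y$ by overwriting $V_k$ with $\alpha_k$.  Then $z'\in Z^-$, and $y'$ is a
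completion of $z'$.  Because $k$ scores, $y'$ agrees with $y$ on $U_{k-1}$.
Hence $(y',Q\setminus\{k\})$ is a $(k-1)$-run for $z'$, with revealed sets
$U_i\cup V_k$.

An index that is light for $z$ is light for $z'$.  So an index $i<k$ that
scored before still scores, unless $V_k$ meets $V_i\setminus U_{i-1}$.  The
sets $V_i\setminus U_{i-1}$ with $i\in Q$ are pairwise disjoint, so at most
$d$ scoring indices are lost.  That is,
\[
D_{k-1}(z')\ge D_{k-1}(z)-d .
\]
Again because $k$ scores, $z$ is obtained from $z'$ by erasing some $j\le J$
positions of $V_k$, and then $\Pr[z]=(qe/p)^j\Pr[z']$.  So the sources mapped
to a given $z'$ have total probability at most $K\Pr[z']$.  It follows that
\begin{align*}
\Ex\lambda^{D_k}-\Ex\lambda^{D_{k-1}}
&\le(\lambda-1)\sum_{z\in Z^+}\Pr[z]\lambda^{D_{k-1}(z)}
 -\sum_{z'\in Z^-}\Pr[z']\lambda^{D_{k-1}(z')}\\
&\le\big((\lambda-1)\lambda^dK-1\big)\sum_{z'\in Z^-}\Pr[z']\lambda^{D_{k-1}(z')} .
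\end{align*}
This proves \eqref{eq:potential}, since
\[
(\lambda-1)\lambda^d\le x\exp((d+1)x)\le\frac{x}{1-(d+1)x}=\frac1K .
\]
Therefore $\Ex\lambda^{D_N}\le1$, and Markov's inequality gives
$\Pr[D_N>t]\le\exp(-xt)$.

Now suppose $f(z)>0$, and let $y$ be a completion satisfying all checks.
Build $Q$ in increasing order, including $i$ exactly when $y$ agrees with
$\alpha_i$ on $V_i\cap U_{i-1}$.  This is an $N$-run, and every light member
of $Q$ scores.  Each check contributes at most one member to $Q$, because
afterwards all its variables are revealed.  So $|Q|\le D_N(z)+W(z)$.  Every
completion that agrees with $y$ on $U_N$ satisfies all checks, and
$|U_N\setminus U_0|\le d|Q|$.  Thus $f(z)\ge q^{-d(D_N(z)+W(z))}$, and the event
in the lemma implies $D_N(z)>t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fixing the states to $u$ leaves a graph on the code symbols alone.  Let
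$f_u(z)$ be its fraction of valid completions.  The count $W(z)$ does not
depend on $u$.  Let $F(z)\ge\max_uf_u(z)$ be the fraction of the completions
of $z$ that lie in $\cbook$.  A uniform completion of a random source is a
uniform word, so $\Ex F\le q^{-(1-R)n}$.

Suppose $F(z)>0$ and $W(z)\le t$.  Then either $F(z)\ge q^{-2dt}$, or
$0<f_u(z)<q^{-d(t+W(z))}$ for some $u$.  Since $2dt=(1-R)n/2$,
Lemma~\ref{lem:many} and Markov's inequality give
\begin{equation}
\label{eq:light}
\Pr[F(z)>0,\ W(z)\le t]\le q^h\exp\Big(-\frac t{K+d+1}\Big)+q^{-(1-R)n/2}.
\end{equation}
Finally, $\Pr[W>t]\le\Ex W/t\le(m/t)\Pr[\Bin(d,e)>J]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The upper bounds are Theorems~\ref{thm:relay} and~\ref{thm:linear}(b).  For the
lower bound, fix $\eta>0$, let $\gamma=\Gamma(b)+\eta$, and let
$d=\lfloor L/\gamma\rfloor$.  We show that the right side of
\eqref{eq:converse} tends to zero.

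If $\gamma>G(\theta^*)$, take $J=d$.  Then the last term vanishes and
$K=\exp(dG(\theta^*))$.

Otherwise $b$ is finite, and $G(\theta_1)=\gamma$ for some
$\theta_1\in(e,\theta^*]$.  By the definition of $\Gamma(b)$ we have
$I(\theta_1)>b\gamma$.  Choose $\theta\in(e,\theta_1)$ with
$I(\theta)>b\gamma$, and take $J=\lfloor\theta d\rfloor$.  By the Chernoff
bound, the last term is $O(L\exp(bL-dI(\theta)))=o(1)$.  Moreover
$\binom dj(qe/p)^j\le\exp(dG(j/d))$, so $K\le(d+1)\exp(dG(\theta))$, where
$G(\theta)<\gamma$.

In both cases there is $\kappa>0$ such that, for large $n$,
\begin{equation}
\label{eq:slack}
\frac t{K+d+1}\ge n\exp(-(1-\kappa)L)=(h+1)\exp(\kappa L).
\end{equation}
So the first term of \eqref{eq:converse} tends to zero, as does the second.
For linear graphs take $d=\lfloor L/(\ln(1/p)+\eta)\rfloor$.  Then
$(1-R)np^d/(2d)$ obeys the same lower bound, and \eqref{eq:linear} tends to
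zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
For the upper bounds, construct a graph with $n-k$ code symbols and $h+k$
states, adding unused states if necessary.  Declare $k$ of the states to be
the remaining code symbols.  This causes at most $k$ disagreements and raises
the rate by at most $k/n$.

For the lower bounds, note that a successful source $z$ differs in at most
$k$ unerased positions from a source $\tilde z$ that has the same erasures and
has a completion in $\cbook$.  Then $\Pr[z]=\Pr[\tilde z]$ and
$W(z)=W(\tilde z)$.  Put $s=h+k+1=n\exp(-L)$.  Each $\tilde z$ arises from at
most $(3qn/s)^s=\exp(O(sL))$ sources.  So \eqref{eq:linear} and
\eqref{eq:light} remain valid for the new notion of success after their right
sides are multiplied by $\exp(O(sL))$, while the bound on $\Pr[W>t]$ is
unchanged.  The right side of \eqref{eq:slack} is now $s\exp(\kappa L)$.  Since
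$sL$ is negligible compared with both $s\exp(\kappa L)$ and $n$, the proof of
Corollary~\ref{cor:main} applies.
\end{proof}

\end{document}
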